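# The Minimax Regret of Multi-task Bayesian Optimization for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task Bayesian optimization, a learner queries a vector-valued function whose unknown part lies in the reproducing kernel Hilbert space of a multi-task kernel. It observes all components in noise and is scored through a random scalarization. Chowdhury and Gopalan bounded the regret by a product of two kernel-dependent quantities, and asked whether this dependence on the inter-task structure is optimal. We show that it is not, and we find the optimal dependence for every multi-task kernel on a finite domain, separable or not. In the worst case over concave Lipschitz scalarizations and known mean functions, the minimax regret is $\sqrt{T(h_T+d_T)}$, up to logarithms of the horizon and the domain size. The term $h_T$ is the cost of estimating the function under a fixed design. The term $d_T$ is an operator-norm effective dimension and is the cost of exploration. The sum can be polynomially smaller than the information gain. With Matérn kernels, for instance, polynomially many unrelated tasks cost no more than one. We also determine, for every kernel, the smaller rate of the Chebyshev scalarization.

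## 1 Introduction

One expensive experiment often returns many objectives. A multi-task kernel records how these objectives are related, and random scalarizations turn the search for their Pareto front into a sequence of scalar decisions (Paria et al., 2019). Chowdhury and Gopalan (2021) gave the first frequentist analysis of this setting. With $n$ tasks and $T$ rounds, their algorithm MT-KB has regret of order
$$\sqrt{T\cdot\gamma_{nT}\cdot\textstyle\sum_{t}\|\Gamma_{t}(x_t,x_t)\|}.\tag{1}$$
Here $\gamma_{nT}$ is the information gain of the multi-task kernel and $\Gamma_t$ is its posterior covariance. They left open whether (1) depends optimally on the inter-task structure.

For one task the optimal rate is $\sqrt{T\gamma_T}$, which suggests the answer $\sqrt{T\gamma_{nT}}$. This guess is also too large. A learner with a concave scalarization must estimate the whole output vector at the points it plays. To rule out any other point, it needs to test only one output direction there. We show that these two costs add and that both are unavoidable. Our contributions are as follows.

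- We give an algorithm with regret $\tilde O(\sqrt{T(h_T+d_T)})$ for every multi-task kernel and all quasi-concave Lipschitz scalarizations. Up to constants, $h_T$ and $d_T$ are at most the two kernel-dependent factors in (1). The bound has no explicit dependence on $n$ and needs only noise of bounded covariance.
- We prove a matching lower bound for every kernel. Its main step hides a codebook inside a Gaussian prior, in a way that no adaptive learner can detect.
- We find the optimal rate for scalarizations that are Lipschitz in the $\ell_\infty$-norm, and show that the Chebyshev scalarization is the hardest of them.
- We evaluate these rates for separable kernels. This shows when task similarity helps, and it covers spectra whose information gain diverges with $n$.

**Related work.** For a single task, regret $\tilde O(\sqrt{T\gamma_T})$ was obtained by Valko et al. (2013) and Camilleri et al. (2021). It was shown to be optimal for particular kernels by Scarlett et al. (2017) and for general kernels by Ma and Scarlett (2026). Our lower bound on the exploration term adapts the test functions of the last paper. Wang and Jones (2026) extend the product bound (1) to trace-class operator-valued kernels. Sessa et al. (2023) study a different model, in which a query reveals one task. We know of no earlier matching bounds for nonlinear scalarizations and general multi-task kernels.

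We use several existing ideas. The regularized importance-weighted estimate with an exploration bonus comes from adversarial kernel bandits (Zhang et al., 2026; Iwazaki, 2026). Running one learner per context follows Neu and Olkhovskaya (2020). Agrawal and Devanur (2014) linearize a concave reward of the time-averaged outcome. Our estimator is a filtered online Newton step (Hazan et al., 2007), analysed by random selection in the style of Bourgain and Tzafriri (1987). The codebook lemma is a uniform form of channel resolvability (Han and Verdú, 1993).

## 2 Problem statement

Let $\mathcal X$ be a finite domain with $|\mathcal X|\ge2$, and let $n\ge 2$. The objective is $f=m+\theta:\mathcal X\to\mathbb R^n$, where the mean function $m$ is known and $\theta$ is unknown. In round $t$ the learner draws a fresh $\lambda_t$ from a known distribution $P_\lambda$, chooses $x_t$, and observes $y_t=f(x_t)+\epsilon_t$. Conditionally on everything preceding it, $\epsilon_t$ has mean zero and covariance at most $\sigma^2I_n$. This includes $\sigma$-sub-Gaussian noise.

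**Scalarizations.** Each $s_\lambda:\mathbb R^n\to\mathbb R$ is known, measurable in $\lambda$, and $L$-Lipschitz in the Euclidean norm. We set $L=1$, since regret scales linearly with $L$. The linear scalarization $\sum_i\lambda_iy_i$ and the Chebyshev scalarization $\min_i\lambda_i(y_i-z_i)$ are concave. A scalarization is quasi-concave if its superlevel sets are convex, which is the usual assumption of convex preferences.

**Performance metric.** The cumulative regret is
$$R_C(T)=\mathbb E\sum_{t=1}^T\Big[\max_{x}s_{\lambda_t}(f(x))-s_{\lambda_t}(f(x_t))\Big].$$

**Regularity assumptions.** Let $\Gamma:\mathcal X\times\mathcal X\to\mathbb R^{n\times n}$ be a nonzero positive semi-definite kernel with RKHS $\mathcal H$. There are maps $\Gamma_x:\mathbb R^n\to\mathcal H$ with $\Gamma(x,x')=\Gamma_x^\top\Gamma_{x'}$ and $\theta(x)=\Gamma_x^\top\theta$. We assume $\|\theta\|\le b$ and write
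$$\kappa=\max_x\|\Gamma(x,x)\|,\quad \varsigma=b\sqrt\kappa,\quad \eta=\sigma^2/b^2,\quad \rho=\eta/T,\quad \ell=1+\log(1+T).$$
Thus $\|\theta(x)\|\le\varsigma$. We assume $\varsigma\le\sigma$, or equivalently $\kappa\le\eta$. Otherwise the upper bounds hold with $\sigma$ replaced by $\varsigma$. Norms of matrices are operator norms unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change from line to line.

The minimax regret of the kernel is
$$R^\star(T)=\sup_{m,\,(s_\lambda),\,P_\lambda}\ \inf_{\text{algorithms}}\ \sup_{\|\theta\|\le b,\ \text{noise}}R_C(T),$$
where the scalarizations range over nondecreasing concave ones.

**Remark 1.** Chowdhury and Gopalan take $m=0$, and their analysis carries over to any known $m$. Our upper bounds hold for every $m$. For lower bounds that cover every kernel, some freedom of this kind is necessary. On $\mathcal X=\{1,2\}$, the kernels $I_n$ and $(-1)^{x+x'}I_n$ have the same Gram spectra and the same matrices $\Gamma_t(x,x)$. Yet when $m=0$, only the first has zero regret.

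**Two measures of inter-task structure.** For a distribution $\pi$ on $\mathcal X$, put
$$V_\pi=\sum_x\pi(x)\Gamma_x\Gamma_x^\top,\qquad M_\pi(x)=\Gamma_x^\top(V_\pi+\rho I)^{-1}\Gamma_x\in\mathbb R^{n\times n}.$$
Let $\mu_1(\pi)\ge\mu_2(\pi)\ge\cdots$ be the eigenvalues of $V_\pi$, that is, the Mercer eigenvalues of $\Gamma$ under $\pi$. Define
$$h_T=\max_{\pi}\max_{j\ge1}\ \min\Big\{j,\frac{\mu_j(\pi)}{\rho}\Big\},\qquad d_T=\max_\pi\sum_x\pi(x)\,\|M_\pi(x)\|.$$
The first quantity is the point where the spectrum crosses the noise level. The second is an effective dimension in which each query counts only its most uncertain output direction. For Chebyshev scalarizations we also need
$$v_\pi(x)=\max_iM_\pi(x)_{ii},\qquad d_T^\infty=\max_\pi\sum_x\pi(x)v_\pi(x)\le d_T.$$

Let $\bar\kappa=\min\{1,\kappa/\rho\}$. Taking $\pi$ to be a point mass, and using $\|V_\pi\|\le\kappa$, gives
$$\bar\kappa\le h_T,\quad \bar\kappa\le 2d_T,\quad \max\{h_T,d_T\}\le\kappa/\rho\le T,\quad \varsigma^2\le\sigma^2\bar\kappa.\tag{2}$$
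The definition of $h_T$ also gives
$$\#\{j:\mu_j(\pi)>\rho h_T\}\le h_T\quad\text{for every }\pi.\tag{3}$$

## 3 Our approach

### 3.1 Algorithm 1: Multi-task linearized weights (MT-LW)

The algorithm linearizes each scalarization at a running estimate of $\theta$. By concavity, the linearization overestimates every point, including the optimal one. Its slack therefore matters only at the points actually played, where online regression controls it. Exponential weights then compete on the linearized rewards, each of which involves a single output direction.

**The estimate.** Start from $\theta_0=0$ and $H_0=\tau I$, where $\tau=11\ell\eta h_T$. After round $t$, let $P_t$ project onto the eigenvectors of $\Gamma_{x_t}^\top H_{t-1}^{-1}\Gamma_{x_t}$ with eigenvalue at least $1/T$. Set
$$\begin{aligned}&r_t=y_t-m(x_t)-\theta_{t-1}(x_t),\qquad \Psi_t=\Gamma_{x_t}P_t,\qquad H_t=H_{t-1}+\Psi_t\Psi_t^\top,\\ &\theta_t=\operatorname*{argmin}_{\|\theta'\|\le b}\ \|\theta'-\theta_{t-1}-H_t^{-1}\Psi_tr_t\|_{H_t}.\end{aligned}\tag{4}$$
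The filter $P_t$ discards output directions in which little remains to be learnt.

**The experts.** We use a finite set $\mathcal A$ of experts. Expert $a$ has a point $x_a$ and concave 1-Lipschitz functions $c_{\lambda,a}$ on $\mathbb R^n$. For all $\lambda$, all $x$ and all $\|\theta\|\le b$, we require
$$0\le s_\lambda(m(x)+\theta(x))-\max_{a:\,x_a=x}c_{\lambda,a}(\theta(x))\le\zeta.\tag{5}$$
For concave scalarizations, take $\mathcal A=\mathcal X$, $c_{\lambda,x}(y)=s_\lambda(m(x)+y)$ and $\zeta=0$. Appendix B gives the experts for other scalarizations.

For each $\lambda$, subtract $\max_ac_{\lambda,a}(0)$ from all the $c_{\lambda,a}$. Then discard the experts with $c_{\lambda,a}(0)<-2\varsigma$, since they are never best. The remaining experts satisfy $|c_{\lambda,a}(y)|\le3\varsigma$ whenever $\|y\|\le\varsigma$.

> **Algorithm 1 (MT-LW).** Put $A_0=2+\log|\mathcal A|$ and $\alpha=\sqrt{A_0/(666\sigma^2d_TT)}$. Give each remaining pair $(\lambda,a)$ weight 1. In round $t$:
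>
> 1. Let $p_t(\cdot|\lambda)$ be the normalized weights. Let $\pi_t$ be the law of $x_a$ when $\lambda\sim P_\lambda$ and $a\sim p_t(\cdot|\lambda)$.
> 2. Draw $\lambda_t$ and $a_t\sim p_t(\cdot|\lambda_t)$. Query $x_t=x_{a_t}$ and compute (4).
> 3. For each $(\lambda,a)$, let $x=x_a$ and let $g$ be the least-norm supergradient of $c_{\lambda,a}$ at $\theta_{t-1}(x)$. Compute
> $$Y=c_{\lambda,a}(\theta_{t-1}(x))+g^\top\Gamma_x^\top(V_{\pi_t}+\rho I)^{-1}\Gamma_{x_t}r_t,\qquad \beta=37\alpha^2\sigma^2\big(d_T+\|M_{\pi_t}(x)\|\big).$$
> 4. Multiply the weight of $(\lambda,a)$ by $F=(1+\alpha Y+\alpha^2Y^2)e^\beta$ if $\beta\le1$, and by $F=e$ otherwise.

**Computational complexity.** Upper bounds on $h_T$ and $d_T$ may be used in their place, and then appear in the guarantee. If $P_\lambda$ has finite support and supergradients are available, each round takes time polynomial in $n$, $|\mathcal A|$ and the support size.

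### 3.2 Algorithm 2: Multi-task phased elimination (MT-PE)

For scalarizations that are 1-Lipschitz in the $\ell_\infty$-norm, coordinatewise confidence bounds suffice. The following scheme is in the spirit of Camilleri et al. (2021). Put $\varsigma_\infty=b\max_{x,i}\Gamma(x,x)_{ii}^{1/2}$ and $\Lambda=\log(n|\mathcal X|T)$.

> **Algorithm 2 (MT-PE).** Let $S(\lambda)$ contain the points at which $s_\lambda(m(x))$ is within $2\varsigma_\infty$ of its maximum. In phases of length $N=2,4,8,\dots$:
>
> 1. Consider the rule that draws $\lambda$ and then picks $x\in S(\lambda)$ with probability proportional to $|\mathcal X|^{v_\pi(x)/d_T^\infty}$. By Brouwer's theorem, for some $\pi$ the resulting $x$ has law $\pi$. Follow this rule for $N$ rounds.
> 2. Estimate $\theta(x)$ by the coordinatewise median of $\lceil C\Lambda\rceil$ block means of the vectors $\Gamma_x^\top(V_\pi+\rho I)^{-1}\Gamma_{x_t}(y_t-m(x_t))$. Use the estimate $0$ if $N<\lceil C\Lambda\rceil$.
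> 3. Let $W(\lambda)=C'\sigma\max_{x\in S(\lambda)}\sqrt{v_\pi(x)\Lambda/N}$, with $C'$ a large constant. Remove from $S(\lambda)$ every point whose estimated value is more than $2W(\lambda)$ below the best estimated value in $S(\lambda)$.

## 4 Theoretical results

All proofs are in the appendix. We start with the guarantee for the estimate, which involves no log-determinant.

**Theorem 1 (Online multi-task estimation).** *For any adaptive choice of queries, the iterates (4) satisfy*
$$\mathbb E\sum_{t=1}^T\|\theta(x_t)-\theta_{t-1}(x_t)\|^2\le C\sigma^2\ell^2h_T.$$

### 4.1 Regret bounds

**Theorem 2 (Cumulative regret of MT-LW).** *For every $\Gamma$, $m$, $P_\lambda$ and all quasi-concave scalarizations,*
$$R_C(T)\le C\sigma\Big(\ell\sqrt{Th_T}+\sqrt{Td_T\log(T|\mathcal X|)}\Big).$$
*For arbitrary Lipschitz scalarizations, the bound holds with $\log(T|\mathcal X|)$ replaced by $\log|\mathcal X|+r_T\ell$. Here $r_T\le\min\{n,h_T\}$ is the largest number of eigenvalues above $\rho h_T$ of any single matrix $\Gamma(x,x)$.*

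**Theorem 3 (Lower bound for every kernel).** *For every $\Gamma$ and $T$, there are a mean $m$ and a single nondecreasing concave 1-Lipschitz scalarization with the following property. Under $\mathcal N(0,\sigma^2I_n)$ noise, every algorithm has, for some $\|\theta\|\le b$,*
$$R_C(T)\ge c\sigma\Big(\ell^{-2}\sqrt{Th_T}+\ell^{-1/2}\sqrt{Td_T}\Big).$$

Together they give our main result. **For every multi-task kernel,**
$$\frac{c}{\ell^2}\ \le\ \frac{R^\star(T)}{\sigma\sqrt{T(h_T+d_T)}}\ \le\ C\Big(\ell+\sqrt{\log|\mathcal X|}\Big).$$

The $h_T$ term is the delicate part of Theorem 3. A Gaussian prior alone does not produce it, because a Lipschitz function of a high-dimensional Gaussian vector is almost constant. We instead condition a high-dimensional projection of the output at one point to lie in a codebook. This moves the output far from typical Gaussian outputs, yet the learner cannot notice the change until it can estimate that projection.

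To compare with (1), recall that $\Gamma_t(x,x)=\eta\,\Gamma_x^\top(\eta I+\sum_{s\le t}\Gamma_{x_s}\Gamma_{x_s}^\top)^{-1}\Gamma_x$ and $\gamma_{nT}=\max_{x_{1:T}}\frac12\log\det(I+\eta^{-1}\sum_{t}\Gamma_{x_t}\Gamma_{x_t}^\top)$.

**Lemma 1 (From a product to a sum).** *We have $h_T\le8\gamma_{nT}$, $d_T\le4\gamma_{nT}$, and $d_T\le\eta^{-1}\max_{x_{1:T}}\sum_t\|\Gamma_{t-1}(x_t,x_t)\|$.*

Since $r_T\le h_T$, the second part of Theorem 2 is also no worse than the worst case of (1), up to logarithms.

**Theorem 4 (Chebyshev scalarizations).** *For all scalarizations that are 1-Lipschitz in the $\ell_\infty$-norm, MT-PE has $R_C(T)\le C\sigma\sqrt{Td_T^\infty\log(n|\mathcal X|T)}$. Conversely, suppose $d_T^\infty\ge C\ell$. Then for $s(y)=\min_iy_i$ and some mean $m$, every algorithm has worst-case regret at least $c\sigma\sqrt{Td_T^\infty/\ell}$.*

**Remark 2.** The upper bounds extend to $[0,1]^D$ when $m$ and $x\mapsto\Gamma_x$ are Hölder continuous. A grid of size polynomial in $T$ loses $O(1)$ in total regret, and restricting the domain cannot increase $h_T$, $d_T$ or $d_T^\infty$.

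### 4.2 Inter-task structure for separable kernels

Let $\Gamma(x,x')=k(x,x')B$ with $k(x,x)=1$ and $\|B\|=\sigma=b=1$.

**Corollary 1.** *For every $k$, $d_T$ does not depend on $B$. Now let $k$ be a Matérn-$\nu$ kernel on a regular grid in $[0,1]^D$ with between $T$ and $T^{O(1)}$ points, and put $q=D/(2\nu+D)$. The following hold, with constants depending on $k$, $D$ and $p$.*

*(a) If $B=\omega I_n+(1-\omega)\mathbf 1\mathbf 1^\top/n$ with $\omega\in[0,1]$, then*
$$h_T+d_T\asymp T^q+\min\Big\{\omega T,\ \big(n(\omega T)^q\big)^{1/(1+q)}\Big\},\qquad d_T^\infty\asymp \frac{T^q}{n}+\min\{\omega T,(\omega T)^q\}.$$

*(b) If $B$ has eigenvalues $i^{-p}$ with $p>0$, and $n\ge T$, then $R^\star(T)=\tilde\Theta\big(\sqrt{T\cdot T^{\max\{q,\,1/(1+p)\}}}\big)$.*

For unrelated tasks ($\omega=1$), the bound (1) is about $\sqrt n\,T^{1/2+q}$, and $\sqrt{T\gamma_{nT}}$ is about $\sqrt n\,T^{(1+q)/2}$. The minimax regret stays at the single-task rate $T^{(1+q)/2}$ for all $n\le T^{q^2}$. Task similarity improves the worst case over concave scalarizations only beyond this threshold. For the Chebyshev scalarization, it lowers $d_T^\infty$ at every $n$.

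In (b), arbitrarily many tasks have the single-task exponent exactly when $p\ge2\nu/D$. The regret is sublinear for every $p>0$, although $\gamma_{nT}\to\infty$ as $n\to\infty$ when $p\le1$.

## 5 Concluding remarks

Under convex preferences, the inter-task structure affects the minimax regret through an estimation cost and an exploration cost, and these add. This settles the question of Chowdhury and Gopalan for every kernel, in the worst case over known means. Three limitations remain. Our lower bounds choose the mean function, so they do not give the rate for each fixed mean. For Lipschitz scalarizations that are not quasi-concave, our bounds can differ by a further factor of order $\sqrt{r_T}$. Finally, our guarantees hold in expectation, and the algorithms assume that expectations under $P_\lambda$ can be computed.

## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
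- J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J. Math., 1987.
- R. Camilleri, K. Jamieson and J. Katz-Samuels. High-dimensional experimental design and kernel bandits. ICML, 2021.
- S. R. Chowdhury and A. Gopalan. No-regret algorithms for multi-task Bayesian optimization. AISTATS, 2021. arXiv:2008.08885.
- T. S. Han and S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
- C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
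- G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. COLT, 2020.
- B. Paria, K. Kandasamy and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. UAI, 2019.
- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- P. G. Sessa, P. Laforgue, N. Cesa-Bianchi and A. Krause. Multitask learning with no regret: from improved confidence bounds to active learning. NeurIPS, 2023.
- M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- W. Wang and C. N. Jones. Bayesian optimization with structured measurements: a vector-valued RKHS framework. arXiv:2605.09775, 2026.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.
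- Y.-J. Zhang, H. Qiu, J. Scarlett and K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

# Appendix

## A Online multi-task estimation

Put $K_t=\Psi_t^\top H_t^{-1}\Psi_t$ and $G=\log\det(H_T/\tau)$. By (2), $\tau\ge\kappa$. The nonzero eigenvalues $z$ of $\Psi_t^\top H_{t-1}^{-1}\Psi_t$ therefore lie in $[1/T,1]$. The corresponding eigenvalues of $K_t$ are $z/(1+z)$, which is at most $\log(1+z)$. Hence
$$\|K_t\|\le\tfrac12,\qquad\sum_t\operatorname{tr}K_t\le G,\qquad\sum_t\operatorname{rank}\Psi_t\le2TG.\tag{6}$$

**Lemma 2 (Filtered information gain).** *For every query sequence, $G\le C\ell^2h_T$.*

*Proof.* Assume $G>0$. Let $B_t=H_T^{-1/2}\Psi_t\Psi_t^\top H_T^{-1/2}$, so that $\sum_tB_t\preceq I$, and let $d'=\sum_t\operatorname{tr}B_t$. The eigenvalues of $H_T/\tau$ have the form $1+z$ with $0\le z\le T$. On this range $\log(1+z)\le\ell z/(1+z)$, so $G\le\ell d'$.

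By (6), the eigenvalues of the $B_t$ below $1/(4T\ell)$ sum to at most $d'/2$. The others fall into $O(\ell)$ dyadic intervals. So there is $\chi\in[1/(4T\ell),1]$ such that the spectral projections $Q_t$ of $B_t$ onto $[\chi,\infty)$ satisfy
$$\chi N\ge cd'/\ell,\qquad\text{where }N=\textstyle\sum_t\operatorname{tr}Q_t.$$
Note that $\chi Q_t\preceq B_t$, and so $\sum_tQ_t\preceq I/\chi$.

Form $S\subseteq[T]$ by including each index independently with probability $p=\chi/16$. Put
$$N_S=\sum_{t\in S}\operatorname{tr}Q_t,\qquad O_S=\sum_{s,t\in S,\ s\ne t}\operatorname{tr}(Q_sQ_t).$$
Then $\mathbb EN_S=pN$, $\mathbb EO_S\le p^2N/\chi=pN/16$, and $\mathbb E[N_S(|S|-1)]\le p^2NT$. Hence some $S$ satisfies
$$N_S-4O_S-\frac{N_S(|S|-1)}{4pT}\ge\frac{pN}2.$$
This set is nonempty. It has $N_S-4O_S\ge pN/2$ and $|S|\le1+4pT\le5\ell\chi T$.

Take an orthonormal basis of the range of each $Q_t$, $t\in S$. The Gram matrix of all these vectors is $I_{N_S}+E$ with $\|E\|_F^2=O_S$, so at most $4O_S$ of its eigenvalues are below $1/2$. Thus $\sum_{t\in S}Q_t$ has at least $pN/2$ eigenvalues of size at least $1/2$. Moreover,
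$$\sum_{t\in S}\Gamma_{x_t}\Gamma_{x_t}^\top\succeq\chi H_T^{1/2}\Big(\sum_{t\in S}Q_t\Big)H_T^{1/2},\qquad H_T\succeq\tau I.$$
So for the empirical distribution $\pi$ of $(x_t)_{t\in S}$, the operator $V_\pi$ has at least $pN/2$ eigenvalues of size at least
$$\frac{\chi\tau}{2|S|}\ge\frac{\tau}{10\ell T}>\rho h_T.$$
By (3), $pN/2\le h_T$. Therefore $d'\le C\ell h_T$, and the lemma follows. ∎

### Proof of Theorem 1

Let $\tilde\theta_t=\theta-\theta_t$ and $u_t=P_t\tilde\theta_{t-1}(x_t)$. The projection in (4) does not increase the $H_t$-distance to $\theta$, so
$$\|\tilde\theta_t\|_{H_t}^2\le\|\tilde\theta_{t-1}\|_{H_{t-1}}^2+\|u_t\|^2-2u_t^\top r_t+r_t^\top K_tr_t.$$
Average over $\epsilon_t$. The third term becomes $-2\|u_t\|^2$. By (6), the last term becomes at most $\frac12\|u_t\|^2+\sigma^2\operatorname{tr}K_t$. Summing and using Lemma 2, we get for every $t$
$$\mathbb E\|\tilde\theta_t\|_{H_t}^2+\tfrac12\,\mathbb E\sum_{s\le t}\|u_s\|^2\le\tau b^2+\sigma^2\,\mathbb EG\le C\sigma^2\ell^2h_T.$$
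By the definition of $P_t$, the discarded directions satisfy
$$\|(I-P_t)\tilde\theta_{t-1}(x_t)\|^2\le\|\tilde\theta_{t-1}\|_{H_{t-1}}^2/T.$$
Summing this over $t$ and adding the bound on $\sum_t\|u_t\|^2$ proves the theorem. ∎

## B Regret analysis of MT-LW

**Lemma 3.** *Under (5), MT-LW has $R_C(T)\le\zeta T+52\sigma\sqrt{A_0Td_T}+C\sigma\ell\sqrt{Th_T}$.*

*Proof.* If $T<A_0$, the trivial bound $(\zeta+4\varsigma)T$ suffices by (2). So let $T\ge A_0$, in which case (2) gives $5\alpha\varsigma\le1$.

Fix $t$, $\lambda$ and $a$, and use the notation of step 3 of the algorithm. Define the linearized reward
$$U_t(\lambda,a)=c_{\lambda,a}(\theta_{t-1}(x))+g^\top\tilde\theta_{t-1}(x).$$
Then $|U_t|\le5\varsigma$. Concavity and the Lipschitz property give
$$c_{\lambda,a}(\theta(x))\le U_t(\lambda,a)\le c_{\lambda,a}(\theta(x))+2\|\tilde\theta_{t-1}(x)\|.\tag{7}$$

Write $\mathbb E_t$ for the expectation given the history before $\lambda_t$ is drawn. Put $v=\|M_{\pi_t}(x)\|$ and $z=\sigma^2(d_T+v)$, so that $\beta=37\alpha^2z$. Since $x_t\sim\pi_t$, we have $\mathbb E_t\Gamma_{x_t}r_t=V_{\pi_t}\tilde\theta_{t-1}$. Hence
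$$|\mathbb E_tY-U_t|=\rho\,\big|g^\top\Gamma_x^\top(V_{\pi_t}+\rho I)^{-1}\tilde\theta_{t-1}\big|\le2b\sqrt{\rho v}\le2\sqrt{z/T}.$$
It follows that $\alpha|\mathbb E_tY-U_t|\le\alpha^2z+1/T$. Given $x_t$, the second moment matrix of $r_t$ is at most $(4\varsigma^2+\sigma^2)I\preceq5\sigma^2I$. With (2), this gives
$$\mathbb E_tY^2\le18\varsigma^2+10\sigma^2v\le36z.$$

We claim that
$$\mathbb E_t\log F\ge\alpha U_t-1/T,\qquad\mathbb E_tF\le1+\alpha U_t+1/T+9\beta.\tag{8}$$
If $\beta>1$, both hold because $|\alpha U_t|\le1$. Suppose $\beta\le1$. The first follows from $\log(1+w+w^2)\ge w-w^2$, which holds for all real $w$. For the second, note that
$$\mathbb E_t(1+\alpha Y+\alpha^2Y^2)\le1+\alpha U_t+1/T+\beta\le4,$$
and that $e^\beta\le1+2\beta$.

Fix $\lambda$, and let $a^\star_\lambda$ maximize $c_{\lambda,a}(\theta(x_a))$. Its final weight is at most the total final weight. Therefore
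$$\sum_t\log F_t(\lambda,a_\lambda^\star)\le\log|\mathcal A|+\sum_t\Big(\sum_ap_t(a|\lambda)F_t(\lambda,a)-1\Big).$$
Take expectations using (8), and integrate over $\lambda\sim P_\lambda$. By the definitions of $\pi_t$ and $d_T$, the average of $\beta$ over $\lambda$ and $a\sim p_t(\cdot|\lambda)$ is at most $74\alpha^2\sigma^2d_T$. Since $\lambda_t$ is independent of the functions $U_t$ and $p_t$, we obtain
$$\mathbb E\sum_t\big[U_t(\lambda_t,a^\star_{\lambda_t})-U_t(\lambda_t,a_t)\big]\le\frac{A_0}\alpha+666\alpha\sigma^2d_TT\le52\sigma\sqrt{A_0Td_T}.$$
By (5) and (7), $R_C(T)$ exceeds the left side by at most $\zeta T+2\mathbb E\sum_t\|\tilde\theta_{t-1}(x_t)\|$. Theorem 1 and the Cauchy–Schwarz inequality finish the proof. ∎

### Proof of Theorem 2

For quasi-concave $s_\lambda$, use experts $(x,i)$ with integers $|i|\le T$. Put $v=s_\lambda(m(x))+i\varsigma/T$ and
$$c_{\lambda,(x,i)}(y)=v-\operatorname{dist}\big(m(x)+y,\ \{s_\lambda\ge v\}\big).$$
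Omit the expert if this superlevel set is empty. The function $c_{\lambda,(x,i)}$ is concave and 1-Lipschitz. It is at most $s_\lambda(m(x)+y)$, and it equals $v$ when $s_\lambda(m(x)+y)\ge v$. So (5) holds with $\zeta=\varsigma/T$, and Lemma 3 gives the first bound.

For general $s_\lambda$, let $\varepsilon=b\sqrt{\rho h_T}=\sigma\sqrt{h_T/T}$. The ellipsoid $\{\theta(x):\|\theta\|\le b\}$ lies within $\varepsilon$ of a ball of dimension at most $r_T$ and radius $\varsigma\le\varepsilon\sqrt T$. It is therefore covered by at most $(3\sqrt T)^{r_T}$ balls of radius $2\varepsilon$. For each centre $y_0$, use the expert
$$c_{\lambda,(x,y_0)}(y)=s_\lambda(m(x)+y_0)-\|y-y_0\|.$$
Then (5) holds with $\zeta=4\varepsilon$, and Lemma 3 gives the second bound. Finally, $r_T\le h_T$ is (3) for a point mass. ∎

## C Lower bounds

Throughout this appendix the noise is $\mathcal N(0,\sigma^2I_n)$. We write $y_+$ for the coordinatewise positive part and $\mathbf e_i$ for the standard basis vectors.

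### C.1 The exploration term

We treat two cases together:

- $\mathcal U$ is the set of nonnegative unit vectors, and $s(y)=-\|(-y)_+\|$;
- $\mathcal U$ is the standard basis, and $s(y)=\min_iy_i$.

Given $A\subseteq\mathcal X$ and vectors $u_x\in\mathcal U$, put $m(x)=-Ru_x$ on $A$ and $m(x)=-2R\mathbf e_1$ elsewhere. As $R\to\infty$, uniformly over $\|y\|\le\varsigma$,
$$R+s(m(x)+y)\to u_x^\top y\ \ (x\in A),\qquad R+s(m(x)+y)\to-\infty\ \ (x\notin A).\tag{9}$$
This is clear in the second case. In the first, it follows from $R-u^\top y\le\|(Ru-y)_+\|\le R-u^\top y+\varsigma^2/(2R)$.

**Lemma 4.** *Let $d^\circ=\max_\pi\sum_x\pi(x)\max_{u\in\mathcal U}u^\top M_\pi(x)u$. If $d^\circ\ge C\ell$, then for some mean $m$ every algorithm has worst-case regret at least $c\sigma\sqrt{Td^\circ/\ell}$.*

*Proof.* Let $\pi$ and $(u_x)$ attain $d^\circ$, and put $l_x=u_x^\top M_\pi(x)u_x\le T$. Values of $l_x$ below $d^\circ/2$ contribute at most half of $d^\circ$. A dyadic decomposition of the other values gives a level $\chi$ and a set $A'=\{x:l_x\ge\chi\}$ with
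$$K:=\chi\,\pi(A')\ge cd^\circ/\ell\ge256.$$
For $j\in A'$, let $\psi_j=(V_\pi+\rho I)^{-1}\Gamma_ju_j/l_j$. Then $u_j^\top\psi_j(j)=1$ and $\langle\psi_j,(V_\pi+\rho I)\psi_j\rangle=1/l_j\le1/\chi$. Hence
$$\|\psi_j\|^2\le\frac1{\rho K},\qquad\mathbb E_{x\sim\pi(\cdot|A')}\|\psi_j(x)\|^2\le\frac1K.$$
Let $A$ consist of the points $x\in A'$ with $\mathbb E_{j\sim\pi(\cdot|A')}\|\psi_j(x)\|^2\le2/K$. By Markov's inequality, $\pi(A|A')\ge1/2$. So
$$\mathbb E_{j\sim\pi(\cdot|A)}\|\psi_j(x)\|^2\le4/K\quad\text{for all }x\in A.$$

Use the mean in (9) with $R$ large. Consider the instances $\theta=\varepsilon\psi_j$ for $j\in A$, where $\varepsilon^2=\sigma^2K/(16T)$. Their norms are at most $b$.

Given an algorithm, modify it so that it queries a fixed point of $A$ from the first time it would leave $A$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the modified run under $\theta=0$ and $\theta=\varepsilon\psi_j$. Put $S_j=\frac1T\sum_t\|\psi_j(x_t)\|^2$. Some $j\in A$ has $\mathbb E_0S_j\le4/K$. For this $j$,
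$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{T\varepsilon^2\,\mathbb E_0S_j}{2\sigma^2}\le\frac18,\qquad\mathbb P_0\Big(S_j>\frac1{16}\Big)\le\frac14.$$
Pinsker's inequality gives $\mathbb P_j(S_j\le1/16)\ge1/2$. On this event, the original algorithm either leaves $A$ or makes the same queries as the modified one. By (9), its regret is at least $T\varepsilon/2$ in both cases. ∎

**Lemma 5.** *For $s(y)=-\|(-y)_+\|$ and some mean $m$, every algorithm has worst-case regret at least $c\sigma\sqrt{Td_T/\ell}$.*

*Proof.* Splitting a top eigenvector into its positive and negative parts shows that $\max_{u\in\mathcal U}u^\top Mu\ge\|M\|/2$ for every $M\succeq0$. So Lemma 4 applies if $d_T\ge2C\ell$. Otherwise $d_T\le2C\ell\bar\kappa$ by (2), and it suffices to prove a lower bound $c\sigma\sqrt{T\bar\kappa}$.

Choose $x_1$ and a unit vector $u$ with $\Gamma(x_1,x_1)u=\kappa u$ and $\|u_+\|\ge1/\sqrt2$. The function $\psi=\Gamma_{x_1}u/\kappa$ has $\psi(x_1)=u$, $\|\psi\|=\kappa^{-1/2}$, and $\|\psi(x)\|\le1$ for all $x$. Pick $x_2\ne x_1$ and set $u_{x_2}=\mathbf e_1$.

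As $u'$ ranges over $\mathcal U$, the product $u'^\top u$ takes the values $\|u_+\|$ and $\min_iu_i\le\|u_+\|/\sqrt2$. These differ by more than $1/5$. So we can choose $u_{x_1}\in\mathcal U$ with
$$|u_{x_1}^\top\psi(x_1)-u_{x_2}^\top\psi(x_2)|\ge1/10.$$
Use (9) with $A=\{x_1,x_2\}$, and take $\theta=\pm\varepsilon\psi$ with $\varepsilon=\frac\sigma2\sqrt{\bar\kappa/T}$. Both instances have norm at most $b$, and the KL divergence between the two runs is at most $1/2$. Every point is suboptimal by at least $\varepsilon/20$ under one of the signs. Pinsker's inequality now gives regret at least $cT\varepsilon$ under one of them. ∎

### C.2 A codebook that imitates a Gaussian

Write $\varrho_Q$ for the density of a distribution $Q$ with respect to $\mathcal N(0,I_k)$.

**Lemma 6.** *For all sufficiently large $k$, there is a set $\mathcal C_k\subset\mathbb R^k$ of $N=\lceil e^{k/256}\rceil$ points with the following properties.*

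1. *Every $\xi\in\mathcal C_k$ has $\|\xi\|\le2\sqrt k$, and $\frac1N\sum_{\xi\in\mathcal C_k}\xi\xi^\top\preceq2I$.*
2. *Every Gaussian $Q$ with $\mathrm{KL}(Q\|\mathcal N(0,I_k))\le k/2000$ satisfies $\frac1N\sum_{\xi\in\mathcal C_k}\varrho_Q(\xi)\ge\frac14$.*

*Proof.* Draw the points independently from $\mathcal N(0,I_k)$. Each has norm above $2\sqrt k$ with probability at most $e^{-k/2}$. The empirical second moment matrix has mean squared Frobenius error $k(k+1)/N$. So property 1 holds with probability tending to one.

The sets $\{\varrho_Q>t\}$ are positivity sets of quadratic polynomials, a class of VC dimension $O(k^2)$. For a class of VC dimension $v$, the expected maximal difference between empirical and true probabilities is at most $C\sqrt{v/N}$ (Vershynin, 2018, Theorem 8.3.23). So with probability at least $1/2$, all these differences are at most $Ck/\sqrt N$.

Let $J=e^{k/1000+2}$ and integrate over $t\in[0,J]$. Simultaneously for all Gaussian $Q$,
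$$\frac1N\sum_\xi\varrho_Q(\xi)\ge\mathbb E_{\mathcal N(0,I_k)}\min\{\varrho_Q,J\}-\frac{CkJ}{\sqrt N}\ge Q(\varrho_Q\le J)-o(1).$$
Finally, $\mathbb E_Q(\log\varrho_Q)_+\le\mathrm{KL}(Q\|\mathcal N(0,I_k))+1\le\frac12\log J$. Markov's inequality gives $Q(\varrho_Q\le J)\ge1/2$. ∎

### C.3 The estimation term (Proof of Theorem 3)

By Lemma 5, it remains to find an instance with regret at least $c\sigma\sqrt{Th_T}/\ell^2$. If $h_T\le1$, then $h_T\le2d_T$ by (2), and Lemma 5 suffices. So assume $h_T>1$.

**Step 1: a balanced design.** Put $w=\lceil h_T\rceil\le\min\{2h_T,T\}$. There is a distribution $\pi^0$ with $\mu_w(\pi^0)\ge\rho h_T$. Identify the span of the top $w$ eigenvectors of $V_{\pi^0}$ with $\mathbb R^w$. Let $\Phi_x$ be $\Gamma_x$ followed by the orthogonal projection onto this span.

Choose $\pi$ to maximize the determinant of $W=\sum_x\pi(x)\Phi_x\Phi_x^\top$. By Carathéodory's theorem, we may take its support to have at most $w^2+1$ points. Put $Z_x=W^{-1/2}\Phi_x$. The first-order optimality conditions, as in Kiefer and Wolfowitz (1960), give
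$$\sum_x\pi(x)Z_xZ_x^\top=I_w,\qquad\|Z_x\|_F^2\le w\ \text{ for all }x,\tag{10}$$
with equality on the support of $\pi$. Averaging the inequality under $\pi^0$ gives $\rho h_T\operatorname{tr}W^{-1}\le w$. Thus $\operatorname{tr}W^{-1}\le2/\rho$, and in particular $\rho I\preceq2W$. Restricting to $\theta\in\mathbb R^w$ in the supremum below, we get
$$\|M_\pi(x)\|=\sup_\theta\frac{\|\theta(x)\|^2}{\langle\theta,(V_\pi+\rho I)\theta\rangle}\ge\frac{\|Z_x\|^2}3.$$

Let $C_1$ be a large constant, and let $A$ be the set of support points with $\|Z_x\|^2\le w/(C_1\ell^3)$. If $\pi(A)\le1/2$, then $d_T\ge w/(6C_1\ell^3)$, and Lemma 5 finishes the proof. Otherwise, after removing a lightest point if necessary, we have $\pi(A)\ge1/4$ and $A\ne\mathcal X$.

**Step 2: the priors.** We reserve the first two output coordinates for Step 4. Write $y^\circ$ for a vector without these coordinates, and $Z_j^\circ$ for $Z_j$ without its first two columns. For $j\in A$, we have $w/2\le\|Z_j^\circ\|_F^2\le w$.

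Take a singular value decomposition $Z_j^\circ=\sum_{i\le w}\sqrt{\nu_i}\,o_iv_i^\top$ with $\nu_1\ge\nu_2\ge\cdots$. Since $\sum_{i\le w}1/i\le\ell$, some index $k=k_j$ satisfies
$$k\nu_k\ge\frac w{2\ell}.\qquad\text{Also }\ \nu_1\le\frac w{C_1\ell^3},\ \text{ and hence }\ k\ge\frac{C_1\ell^2}2.\tag{11}$$
Let $O_j=[o_1,\dots,o_k]$. Since $\nu_kO_jO_j^\top\preceq Z_jZ_j^\top$, (10) gives
$$\sum_{j\in A}\pi(j)\frac{O_jO_j^\top}{k_j}\preceq\frac{2\ell}wI.\tag{12}$$

Put $c_1=1/32000$ and $\delta^2=c_1\sigma^2/(T\ell)$. Let $\theta=\delta W^{-1/2}z$, so that $\theta(x)=\delta Z_x^\top z$. We use the following priors on $z$.

- Under $\mathbb P_0$, $z\sim\mathcal N(0,I_w)$.
- Under $\mathbb P_j$, the vector $O_j^\top z$ is uniform on $\mathcal C_{k_j}$, and the orthogonal component of $z$ is an independent standard Gaussian.

Each prior has $\mathbb Ezz^\top\preceq2I$. So $\mathbb E\|\theta\|^2\le4\delta^2/\rho\le4c_1b^2$, and $\|\theta\|\le b$ with probability at least $0.995$.

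**Step 3: a concave function that detects the codebook.** Fix $j\in A$ and write $y=Z_j^{\circ\top}z$. The vector $\xi=O_j^\top z$ is a linear function $\xi(y)$ of $y$, with coordinates $v_i^\top y/\sqrt{\nu_i}$. Define
$$a=\sqrt{\frac{\nu_k}k}\sum_{i\le k}\frac{\xi_iv_i}{\sqrt{\nu_i}},\qquad\text{so that}\qquad a^\top y'=\sqrt{\frac{\nu_k}k}\;\xi^\top\xi(y')\ \text{ for all }y'.$$
The map $\xi\mapsto a$ has norm at most $k^{-1/2}$. Let $g$ be the vector of standard deviations of the coordinates of $a$ under $\mathbb P_0$. Then $g\ge0$ and $\|g\|\le1$.

Let $\mathcal K_j$ be the convex hull of
$$\big\{y':\ \xi(y')\in\mathcal C_k,\ \ \|y'\|\le30\sqrt w,\ \ |g^\top y'|\le30\sqrt{\nu_1}\big\}.$$
Markov's inequality gives $\mathbb P_j(y\in\mathcal K_j)\ge1-4/900>0.995$.

Now work under $\mathbb P_0$. Put $g'=6\sqrt\ell\,g$. The bound $\mathbb E(\mathcal N(0,1)-t)_+^2\le e^{-t^2/2}$ for $t\ge0$ gives $\mathbb E\|(a-g')_+\|\le e^{-9\ell}$. By Gaussian concentration and (11), for large $C_1$ the following all hold with probability at least $1-1/(100(T^2+1))$:
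$$\tfrac34k\le\|\xi\|^2\le4k,\qquad\max_{\xi'\in\mathcal C_k}\xi^\top\xi'\le\tfrac14k,\qquad\|y\|\le2\sqrt w,$$
$$|g^\top y|\le C\sqrt{\ell\nu_1},\qquad\|(a-g')_+\|\le e^{-9\ell}+C\sqrt{\ell/k}.$$
Here $C$ does not depend on $C_1$. The second inequality uses a union bound, with failure probability at most $|\mathcal C_k|e^{-k/128}$.

On this event, consider the nonnegative vector $u=(g'-a)_+=g'-a+(a-g')_+$. Its norm is at most $8\sqrt\ell$. For every $y'\in\mathcal K_j$,
$$u^\top(y'-y)\ \ge\ \tfrac12\sqrt{k\nu_k}-C\ell\sqrt{\nu_1}-32\sqrt w\Big(e^{-9\ell}+C\sqrt{\ell/k}\Big)\ \ge\ \tfrac14\sqrt{w/\ell}.$$
The last inequality follows from (11) when $C_1$ is large. Since $u\ge0$, the bound extends to all $y'\in\mathcal K_j+\mathbb R_+^{n-2}$. So $y$ is at distance at least $\sqrt w/(32\ell)$ from that set.

Put $\Delta=\delta\sqrt w/(32\ell)$, and define functions on $\mathbb R^n$ by
$$s_j(y)=-\operatorname{dist}\big(y^\circ,\ \delta\mathcal K_j+\mathbb R_+^{n-2}\big)\ \ (j\in A),\qquad s_x\equiv-\Delta/2\ \ (x\notin A).$$
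They are concave, nondecreasing and 1-Lipschitz. Using $|A|\le T^2+1$, we have shown that
$$\mathbb P_0\big(s_j(\theta(j))\le-\Delta\text{ for all }j\in A\big)\ge0.99,\qquad\mathbb P_j\big(s_j(\theta(j))=0\big)\ge0.995.\tag{13}$$

**Step 4: a single scalarization.** Label $\mathcal X=\{1,\dots,|\mathcal X|\}$. Define $m(x)=R\,(-x,x^2,0,\dots,0)$ and
$$s(y)=\min_{j\in\mathcal X}\big\{s_j(y)+\iota\,(y_2+2jy_1+Rj^2)\big\}.$$
At the argument $m(x)+y$, the $j$-th term equals $s_j(y)+\iota R(x-j)^2+\iota(y_2+2jy_1)$. Choose $\iota>0$ small and then $R$ large. Then $s$ is concave, nondecreasing and 2-Lipschitz, and
$$|s(m(x)+y)-s_x(y)|\le\Delta/8\quad\text{whenever }\|y\|\le\varsigma.$$
Suppose $\|\theta\|\le b$. On the first event in (13), each query in $A$ has regret at least $\Delta/4$. On the second, each query outside $A$ has regret at least $\Delta/4$.

**Step 5: the learner cannot tell the priors apart.** Fix an algorithm. Under $\mathbb P_0$, the posterior of $z$ after $T$ rounds is Gaussian with covariance $(I+J)^{-1}$, where
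$$J=\frac{\delta^2}{\sigma^2}\sum_tZ_{x_t}Z_{x_t}^\top.$$
By (10), $\operatorname{tr}J\le c_1w/\ell$. Let $Q_j$ be the posterior of $O_j^\top z$. Its covariance is
$$\Sigma_j=O_j^\top(I+J)^{-1}O_j\succeq(I+O_j^\top JO_j)^{-1}.$$
Put $D_j=\mathrm{KL}(Q_j\|\mathcal N(0,I_{k_j}))$. The posterior second moment of $O_j^\top z$ averages to the identity, so
$$\mathbb E_0D_j=-\tfrac12\mathbb E_0\log\det\Sigma_j\le\tfrac12\mathbb E_0\operatorname{tr}(O_j^\top JO_j).$$
By (12), $\sum_{j\in A}\pi(j)\,\mathbb E_0D_j/k_j\le c_1$. Hence some $j\in A$ has $\mathbb E_0D_j\le4c_1k_j$, and therefore $\mathbb P_0(D_j>k_j/2000)\le1/4$.

By Bayes' rule, the likelihood ratio of the history under $\mathbb P_j$ relative to $\mathbb P_0$ is the average of $\varrho_{Q_j}$ over $\mathcal C_{k_j}$. Lemma 6 holds simultaneously for all Gaussian $Q$, so it applies even though the queries may depend on the codebook. Thus every event $E$ determined by the history satisfies
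$$\mathbb P_j(E)\ge\tfrac14\big(\mathbb P_0(E)-\tfrac14\big).$$

Let $E$ be the event that fewer than $T/2$ queries lie in $A$. Either $\mathbb P_0(E^c)\ge1/2$, or $\mathbb P_j(E)\ge1/16$. Combine this with (13) and the norm bound of Step 2. Under one of the two priors, with probability at least $1/20$, we have $\|\theta\|\le b$ and regret at least $T\Delta/8$. Regret is nonnegative, so some fixed $\theta$ with $\|\theta\|\le b$ has
$$R_C(T)\ge T\Delta/160\ge c\sigma\sqrt{Th_T}/\ell^{3/2}.$$
Replacing $s$ by $s/2$ makes it 1-Lipschitz. Taking the harder of this instance and that of Lemma 5 proves the theorem. ∎

## D Analysis of MT-PE (Proof of Theorem 4)

The lower bound is Lemma 4 with $\mathcal U$ the standard basis.

For the upper bound, note that $M_\pi(x)\succeq\Gamma(x,x)/(2\eta)$. This gives $\|\theta(x)\|_\infty\le\sigma\sqrt{2v_\pi(x)}$ and $\varsigma_\infty\le\sigma\sqrt{2d_T^\infty}$. The initial sets contain the optimal points, and each of their members has regret at most $4\varsigma_\infty$.

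Fix a phase. For each $\lambda$, the softmax rule of step 1 has expected value of $v_\pi$ at least $\max_{S(\lambda)}v_\pi-d_T^\infty$. As $\pi$ is a fixed point,
$$\mathbb E_\lambda\max_{x\in S(\lambda)}v_\pi(x)\le\sum_x\pi(x)v_\pi(x)+d_T^\infty\le2d_T^\infty.\tag{14}$$

Consider one coordinate of the vectors in step 2. As in Lemma 3, its conditional mean is within $\sigma\sqrt{v_\pi(x)/T}$ of the corresponding coordinate of $\theta(x)$. Its conditional second moment is at most $2\sigma^2v_\pi(x)$. By Chebyshev's inequality, each block mean has error at most $C'\sigma\sqrt{v_\pi(x)\Lambda/N}$ with conditional probability at least $3/4$. The estimate $0$ used in short phases meets this error bound by the previous paragraph.

By Azuma's inequality and a union bound, with probability at least $1-1/T$ the medians meet the bound for all points, coordinates and completed phases. While they do, optimal points are never removed, and each surviving point has regret at most $4W(\lambda)$. By (14), the next phase then costs at most $C\sigma\sqrt{Nd_T^\infty\Lambda}$ in expectation. Summing over phases gives the theorem, since the first phase and the failure event cost at most $12\varsigma_\infty$. ∎

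## E Inter-task structure

### Proof of Lemma 1

Draw $x_1,\dots,x_T$ independently from $\pi$. Operator convexity of the inverse gives $\mathbb E\,\Gamma_{t-1}(x,x)/\eta\succeq M_\pi(x)/T$ for every $x$. Taking norms, averaging over $x\sim\pi$ and summing over $t$ proves the last claim.

Taking traces instead, and using $z\le2\log(1+z)$ on $[0,1]$, gives
$$\sum_x\pi(x)\operatorname{tr}M_\pi(x)=\sum_j\frac{\mu_j}{\mu_j+\rho}\le2\,\mathbb E\sum_t\log\det\big(I+\Gamma_{t-1}(x_t,x_t)/\eta\big)\le4\gamma_{nT}.$$
This bounds $d_T$. It also bounds $h_T$, because $\min\{j,\mu_j/\rho\}\le2j\mu_j/(\mu_j+\rho)$. ∎

### Proof of Corollary 1

Let $(\xi_i,u_i)$ be the eigenpairs of $B$. Let $\phi_x$, $V_\pi^k$ and $\mu_j^k(\pi)$ be the features, design operator and eigenvalues of the scalar kernel $k$. The eigenvalues of $V_\pi$ are the products $\xi_i\mu_j^k(\pi)$, and
$$M_\pi(x)=\sum_{i:\,\xi_i>0}\phi_x^\top\big(V_\pi^k+(\rho/\xi_i)I\big)^{-1}\phi_x\ u_iu_i^\top.$$
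The norm of this matrix is attained at $\xi_1=1$, so $d_T$ does not depend on $B$.

We use two standard facts about Matérn kernels on $[0,1]^D$ (Wendland, 2004, Chapters 11–12).

- For each $j$, all features lie within squared distance $O(j^{-2\nu/D})$ of one $j$-dimensional subspace.
- The Gram matrix of points separated by $\delta\le1$ has least eigenvalue $\Omega(\delta^{2\nu})$.

The first gives $\sum_{i>j}\mu_i^k(\pi)\lesssim j^{-2\nu/D}$, and hence $\mu_j^k(\pi)\lesssim j^{-1/q}$ for every $\pi$. The second shows that, for each $j\le T$, the uniform distribution on $j$ well-separated grid points has $\mu_j^k\gtrsim j^{-1/q}$. Consequently, for $0<\omega\le1$,
$$\max_\pi\sum_j\frac{\mu_j^k(\pi)}{\mu_j^k(\pi)+\rho/\omega}\asymp\min\{\omega T,(\omega T)^q\}.$$
This gives $d_T\asymp T^q$. It also gives the formula for $d_T^\infty$ in (a), where all diagonal entries of $M_\pi(x)$ are equal.

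For $h_T$, the same eigenvalue bounds yield
$$\max_{i\le n,\ j\le T}\min\{ij,\ T\xi_ij^{-1/q}\}\ \lesssim\ h_T\ \lesssim\sum_{i:\ T\xi_i\gtrsim h_T}(T\xi_i/h_T)^q.$$
In (a), the right inequality gives $h_T\lesssim T^{q/(1+q)}+\min\{\omega T,(n(\omega T)^q)^{1/(1+q)}\}$. The left inequality matches the second term with $i=n$ and $j\asymp\max\{1,(\omega T/n)^{q/(1+q)}\}$.

In (b), the right inequality gives $h_T\lesssim\ell\max\{T^{q/(1+q)},T^{1/(1+p)}\}$. The left inequality gives $h_T\gtrsim T^{1/(1+p)}$ with $j=1$ and $i\asymp T^{1/(1+p)}$. Theorems 2 and 3 complete the proof. ∎
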